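# Oracle inequalities for more penalty parameters than observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing oracle inequalities charge roughly $J/n$ for tuning $J$ penalty parameters, and they describe the global minimizer of a nonconvex validation loss. We analyze gradient descent on the log penalty parameters instead, for ridge regression with one parameter per block of $d$ coefficients. The descent starts from a heavy penalty and is stopped early, and the model is then refit on all the data. For well-conditioned Gaussian features, its error is within a factor of order $1+(\log J)/d$ of the oracle error plus the variance of one block. This factor is optimal, and $J$ may be nearly exponential in $n$. For uncorrelated features and $d\gg\log J$, the leading constant can be made arbitrarily close to one. In contrast, we give a setting in which every local minimum of the validation loss has error at least of order $J/n$. The same procedure adapts to unknown sparsity and smoothness in additive models.

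*Keywords:* Cross-validation, Hyperparameter optimization, Ridge regression, Early stopping

## 1 Introduction

Suppose that we observe $n$ pairs $(x_i,y_i)$ with

$$y_i=g^*(x_i)+\epsilon_i, \tag{1}$$

where the errors have mean zero. We model $g^*$ as $\phi(x)^\top\beta$. The vector $\phi(x)$ holds $p=Jd$ features, divided into $J$ blocks of size $d$. The fit minimizes the squared error plus the penalty

$$\sum_{j=1}^J\lambda_j\|\beta_j\|^2, \tag{2}$$

where $\beta_j$ is the $j$th block of $\beta$. When $d=1$, every coefficient has its own penalty parameter. Bengio (2000) proposed tuning such parameters by gradient descent on a validation loss, and asked how much overfitting results when there are many of them. The method now scales to millions of parameters (Lorraine et al. 2020), and it can overfit the validation set severely (Cherian et al. 2020).

Oracle inequalities for validation procedures were given by van der Laan & Dudoit (2003) and Lecué & Mitchell (2012), among others. Feng & Simon (2016, 2019) studied the dependence on $J$. For fits that are Lipschitz in the penalty parameters, they bounded the cost of tuning by a term of order $J\log n/n$ and its geometric mean with the oracle error. Recent capacity bounds also grow at least linearly in $J$ (Le et al. 2026, Nguyen & Nguyen 2026). Stability bounds for gradient-based tuning do not involve $J$ explicitly, but they grow exponentially with the number of full gradient steps and make no comparison with the oracle (Bao et al. 2021).

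This leaves two gaps. Bounds that are linear in $J$ say nothing once $J\ge n$. They also concern a global minimizer, which a descent method need not find. Feng & Simon (2016) identified the second gap as the main limitation of their theory and asked about the error at local minima.

This paper addresses both gaps for the penalty (2). We show that gradient descent from a heavy common penalty passes through a fit that satisfies an oracle inequality with $\log J$ in place of $J$. We also show that local minima can be no better than the linear bound allows. With $J$ proportional to $n$, all of them can be inconsistent while the stopped descent has error of order $\log n/n$.

Two other lines of work are close to ours. Gradient descent on the training loss recovers sparse vectors if the coefficients are written as products (Vaškevičius et al. 2019, Zhao et al. 2019, Li et al. 2021). The idea that a small initial model and early stopping produce sparsity comes from there. In our setting the coefficients solve an inner regression problem, and the target is the risk of the best penalized fit. In the sequence model, explicit shrinkage rules are known to match blockwise oracles (Cai 1999, Cavalier & Tsybakov 2001), and we borrow their use of blocks of logarithmic length.

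Section 2 states the oracle inequalities and the lower bound for local minima. Section 3 applies them to sparse linear and additive models. Section 4 discusses limitations, and Section 5 gives the proofs.

## 2 Main Result

### 2.1 Gradient Descent on the Validation Loss

Let $(T_\ell,V_\ell)$, $\ell=1,\dots,K$, be splits of the dataset $D$ into training and validation sets of sizes $n_T\ge n_V$. This covers both a single split and $K$-fold cross-validation. Let $\mathcal U$ be the collection consisting of $D$ and these $2K$ sets. For $U\in\mathcal U$, write $\|f\|_U^2$ for the mean of $f^2$ over $U$, and let

$$\hat\beta_U(\lambda)=\arg\min_\beta\ \frac1{n_T}\sum_{i\in U}\big(y_i-\phi(x_i)^\top\beta\big)^2+\sum_{j=1}^J\lambda_j\|\beta_j\|^2. \tag{3}$$

With $\lambda_j=e^{u_j}$, the validation loss is

$$F(u)=\frac1{2K}\sum_{\ell=1}^K\big\|y-\phi^\top\hat\beta_{T_\ell}(\lambda)\big\|_{V_\ell}^2 .$$

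We start every penalty parameter at the same value $\lambda_0$ and iterate

$$u^{t+1}=u^t-\eta_t\nabla F(u^t),\qquad \eta_t>0. \tag{4}$$

The elapsed time is $\theta_t=\sum_{i<t}\eta_i$. The final model is the refit $\hat\beta_D(\lambda^t)$.

**Definition 1.** *A step is $\gamma$-admissible if it does not increase $F$ and changes no $u_j$ by more than $\gamma$. A run is $\gamma$-admissible if all its steps are. It is stopped at level $\tau$ if $\lambda_0/(2\tau^2)\le\theta_t\le\lambda_0/\tau^2$.*

Thus step sizes may be constant or chosen by a line search. Let $G_U$ be the mean of $\phi(x_i)\phi(x_i)^\top$ over $U$.

**Condition 1** (order $k$, accuracy $\rho$). *There is a symmetric matrix $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq I$ such that*

$$|v^\top(G_U-\Sigma)w|\le\rho\|v\|\|w\|$$

*for all $U\in\mathcal U$ and all $v,w$ that each have at most $k$ nonzero blocks.*

The condition number $\kappa$ is arbitrary. Throughout, $h=d+\log(e+J/k)$. Our first theorem treats the covariates as fixed and allows any $g^*$.

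**Theorem 1.** *There are constants $C_0,\gamma_0>0$, depending only on $\kappa$, for which the following holds.*

*Suppose the errors are independent and $Ee^{a\epsilon_i}\le e^{a^2\sigma^2/2}$ for all real $a$.*

*Suppose $\beta^\circ$ has $s$ nonzero blocks, and let $\Delta=\max_{U\in\mathcal U}\|g^*-\phi^\top\beta^\circ\|_U$.*

*Suppose Condition 1 holds with order $k$ and accuracy $\gamma_0$, and*

$$k\ge C_0\Big(1+s+\frac{\Delta^2}{\tau^2}\Big),\qquad \tau^2\ge\frac{C_0\sigma^2h}{n_V},\qquad \lambda_0\ge C_0\Big\{J+\log\Big(1+\frac{\|\beta^\circ\|^2}{\tau^2}\Big)\Big\}. \tag{5}$$

*Then, with probability at least $1-(2K+1)e^{-kh}$, every $\gamma_0$-admissible run satisfies the following whenever $0<\theta_t\le\lambda_0/\tau^2$. Fewer than $k/2$ of the $\lambda_j^t$ are below $\lambda_0/2$, and*

$$\|\hat\beta_D(\lambda^t)-\beta^\circ\|^2\le k\lambda_0/\theta_t. \tag{6}$$

*On the same event, any constant step size $\eta\le1/\{C_0(\|\beta^\circ\|^2+k\tau^2)\}$ is $\gamma_0$-admissible throughout this period.*

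A run stopped at level $\tau$ therefore has error at most $2k\tau^2$. With the largest constant step size allowed, it takes $O\{\lambda_0(k+\|\beta^\circ\|^2/\tau^2)\}$ iterations.

The proof rests on a budget argument. A block can affect the fit only after its penalty has fallen by an amount of order $\lambda_0$. The combined rate at which any $k$ penalties fall is at most of the order of the current squared error. A potential function shows that the time integral of this error is of order $s\lambda_0$, apart from noise. Hence only $O(s)$ blocks are released until the noise has had time to act.

### 2.2 Comparison with the Oracle Penalty Parameters

By the *Gaussian model* we mean independent observations with $\phi(x)=x\sim N(0,\Sigma)$, $g^*(x)=x^\top\beta^*$ and independent $N(0,\sigma^2)$ errors, where $\kappa^{-1}I\preceq\Sigma\preceq I$. In asymptotic statements $n,p\to\infty$, the numbers $K$ and $\kappa$ are fixed, and $n/n_V$ is bounded. Everything else may vary with $n$.

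Write $\|v\|_\Sigma^2=v^\top\Sigma v$. The oracle error is

$$R^*=\inf_{\lambda\in(0,\infty)^J}E\|\hat\beta_D(\lambda)-\beta^*\|_\Sigma^2 .$$

This oracle uses the entire dataset and an unrestricted range of penalties. We do not assume that $\beta^*$ has any zero blocks. Let

$$\tau_0^2=C_0\sigma^2\{d+\log(e+J)\}/n_V .$$

**Theorem 2.** *In the Gaussian model, suppose $(1+d^{-1}\log J)(R^*+\sigma^2d/n)=o(\sigma^2)$.*

*Suppose $\lambda_0\ge C_0\{J+\log(1+\|\beta^*\|^2/\tau_0^2)\}$.*

*Then there is a constant $C$ such that, with probability tending to one, every $\gamma_0$-admissible run stopped at level $\tau_0$ satisfies*

$$\|\hat\beta_D(\lambda^t)-\beta^*\|_\Sigma^2\le C\Big(1+\frac{\log J}{d}\Big)\Big(R^*+\frac{\sigma^2d}{n}\Big). \tag{7}$$

The stopping level does not depend on $\beta^*$. If each penalty parameter governs at least $\log J$ coefficients, the factor in (7) is a constant.

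No estimator improves on the order of this factor. Let $\Sigma=I$, and let $\beta^*$ have $s\le\sqrt J$ nonzero blocks with $s(d+\log J)=o(n)$. Least squares on the support is a limit of the fits (3), so $R^*=O(\sigma^2sd/n)$. The minimax error has order $\sigma^2s(d+\log J)/n$ (Lounici et al. 2011).

For uncorrelated features and slightly larger blocks, the descent also finds the right amount of shrinkage.

**Theorem 3.** *In the Gaussian model with $\Sigma=I$, suppose $d/\log(eJ)\to\infty$ and $R^*+\sigma^2d/n=o(\sigma^2)$.*

*Suppose $\gamma\to0$ and $\lambda_0/\{J+\log(1+n\|\beta^*\|^2/\sigma^2)\}\to\infty$.*

*Fix $\alpha\in(0,1)$ and let $\tau^2=\alpha^2\sigma^2d/n_T$. Then, with probability tending to one, every $\gamma$-admissible run stopped at level $\tau$ satisfies*

$$\|\hat\beta_D(\lambda^t)-\beta^*\|^2\le(1+40\alpha)R^*+\alpha\sigma^2d/n, \tag{8}$$

*and every sufficiently small constant step size gives such a run.*

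The remainder in (8) does not involve $J$, which may be as large as $e^{o(d)}$.

### 2.3 Local Minima

These guarantees fail if the optimization is carried to completion.

**Theorem 4.** *In the Gaussian model with $\Sigma=I$ and $K=1$, suppose $J\to\infty$ and $Jd\le n_V/4$.*

*Suppose $\beta^*$ has $s$ nonzero blocks, with $sd=o(J)$.*

*Then there is a constant $c_1>0$ such that, with probability tending to one, every local minimizer $\lambda$ of the validation loss over any box $[\lambda_{\min},\lambda_{\max}]^J$ with $0<\lambda_{\min}\le1$ satisfies*

$$\|\hat\beta_D(\lambda)-\beta^*\|^2\ge c_1\sigma^2J/n. \tag{9}$$

So the linear dependence on $J$ found by Feng and Simon cannot be removed for global minimizers or for local ones.

For example, take $d=1$ and $J=\lfloor n_V/4\rfloor$, and hold $s\ge1$, $\sigma$ and $\|\beta^*\|$ fixed. Every local minimum has error bounded away from zero. The risk of ridge regression with the best single penalty parameter is also bounded away from zero, by Lemma 5 below applied with one block. The stopped descent has error $O_p(\log n/n)$.

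## 3 Examples

### 3.1 Sparse Parametric Regression

**Corollary 1.** *In the Gaussian model, suppose $\beta^*$ has $s\ge1$ nonzero blocks and $s\{d+\log(eJ/s)\}=o(n)$. Let $k=\lceil2C_0s\rceil$ and $\tau^2=C_0\sigma^2h/n_V$, and let $\lambda_0$ satisfy (5) with $\beta^\circ=\beta^*$. Then a $\gamma_0$-admissible run stopped at level $\tau$ satisfies*

$$\|\hat\beta_D(\lambda^t)-\beta^*\|^2=O_p\Big(\frac{\sigma^2s\{d+\log(eJ/s)\}}{n}\Big).$$

This is the minimax rate, and it holds whenever that rate is $o(\sigma^2)$. For comparison, the analysis of Vaškevičius et al. (2019) needs a restricted isometry constant of order $s^{-1/2}$. For Gaussian designs that requires nearly uncorrelated features and $n\gtrsim s^2$.

### 3.2 Sparse Additive Models

Let the covariates be independent copies of $x\in[0,1]^P$. Let $\varphi_1,\varphi_2,\dots$ be functions bounded by one such that, for all square-summable arrays,

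$$\kappa^{-1}\sum_{a,l}\beta_{al}^2\le E\Big\{\sum_{a,l}\beta_{al}\varphi_l(x_a)\Big\}^2\le\sum_{a,l}\beta_{al}^2 .$$

The cosine basis with uniform covariates is one example. Take $d=\lceil\log(Pn)\rceil$. For each covariate, use the first $nd$ basis functions in consecutive blocks of size $d$. This gives $J=Pn$ penalty parameters.

**Corollary 2.** *Suppose $g^*(x)=\sum_{a\in S_0}\sum_l\beta^*_{al}\varphi_l(x_a)$, where $S_0\neq\emptyset$ and $\sum_ll^{2m_a}\beta_{al}^{*2}\le1$ for some $m_a>0$.*

*Suppose the errors are independent of the covariates and are as in Theorem 1, with $\sigma$ fixed. Let*

$$\mathcal E_n=\sum_{a\in S_0}\Big\{n^{-2m_a/(2m_a+1)}+\frac{\log(Pn)}n\Big\}.$$

*Suppose $\mathcal E_n\log(Pn)\log^2n\to0$ and $\lambda_0\ge2C_0J$. Then a $\gamma_0$-admissible run stopped at level $\tau_0$ satisfies*

$$\|\phi^\top\hat\beta_D(\lambda^t)-g^*\|_{L_2}^2=O_p(\mathcal E_n).$$

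The procedure uses neither $S_0$ nor the $m_a$. For a fixed common smoothness above $1/2$ and $|S_0|\le\sqrt P$, the rate matches the lower bound of Raskutti et al. (2012), with no extra logarithmic factor.

## 4 Discussion

For blockwise ridge penalties, the cost of tuning depends on how the validation loss is optimized. At a local minimum it can be linear in $J$. Along the descent path it is logarithmic in $J$, because the path releases only about as many blocks as the oracle uses. Theorem 1 does not use the independence of the training and validation errors, so this protection comes from the optimizer. Independence enters in Theorem 3, where the validation set determines how much each released block is shrunk.

Our results cover a narrower class of penalties than those of Feng and Simon. We make no claim about Sobolev or nonsmooth penalties, ill-conditioned features, or a small initial penalty. The bound on the number of iterations is polynomial but large, and we have not optimized the constants. Finally, the stopping levels require knowledge of $\sigma$ and $\kappa$ up to constants. Otherwise, the level is a single parameter that has to be selected on further held-out data.

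## 5 The Proof

### 5.1 Deterministic Lemmas

Let $\|v\|_{(k)}$ be the largest Euclidean norm of the restriction of $v$ to at most $k$ blocks. Let $\|v\|_{[k]}$ be its dual, a block version of the $k$-support norm (Argyriou et al. 2012). The unit ball of the dual is the convex hull of the unit vectors with at most $k$ nonzero blocks. We have

$$\|v\|_{(k)}\le\|v\|\le\|v\|_{[k]}\le\sum_j\|v_j\|,\qquad \sum_j\|v_j\|\|w_j\|\le\|v\|_{(k)}\|w\|_{[k]}.$$

The first three norms agree when $v$ has at most $k$ nonzero blocks. Condition 1 with $\rho\le1$ gives

$$\|(G_U-\Sigma)v\|_{(k)}\le\rho\|v\|_{[k]},\qquad\|G_Uv\|_{(k)}\le2\|v\|_{[k]}. \tag{10}$$

Let $b_U$ be the mean of $y_i\phi(x_i)$ over $U$, and let $\xi_U=b_U-G_U\beta^\circ$. Let $S$ be the block support of $\beta^\circ$, with $s=|S|$. Let $\Lambda$ be the block diagonal matrix with blocks $\lambda_jI_d$.

In this subsection, Condition 1 holds with $\rho$ below a small constant depending only on $\kappa$, and

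$$s\le k/2,\qquad\lambda_0\ge4J/\rho,\qquad\max_U\|\xi_U\|_{(k)}\le\nu. \tag{11}$$

Put $B=\|\beta^\circ\|^2+\nu^2$. Here and in the proof of Theorem 1, $C$ denotes constants that depend only on $\kappa$.

We call $\lambda$ *sparse* if there is a set $A\supseteq S$ with $|A|\le k$ such that $\lambda_j\ge\lambda_0/4$ for all $j\notin A$.

**Lemma 1.** *Let $\lambda$ be sparse and $G=G_U$. If $f$ agrees with $(G+\Lambda)v$ outside $A$, then*

$$\|v\|_{[k]}^2\le16\kappa\,v^\top Gv+16\rho^2\|f\|_{(k)}^2. \tag{12}$$

*If $f=(G+\Lambda)v$, then $\|v\|_{[k]}\le C\|f\|_{(k)}$.*

*Proof.* For $j\notin A$ we have $\|v_j\|\le(4/\lambda_0)\|f-Gv\|_{(k)}$. Summing over these blocks and using (10) and (11),

$$\|v\|_{[k]}\le\|v\|+\rho\big(\|f\|_{(k)}+2\|v\|_{[k]}\big).$$

So $\|v\|_{[k]}^2\le8\|v\|^2+8\rho^2\|f\|_{(k)}^2$ when $\rho\le1/4$. Also $\|v\|^2\le\kappa(v^\top Gv+\rho\|v\|_{[k]}^2)$, which gives (12) when $\rho\le1/(16\kappa)$. For the last claim, use $v^\top Gv\le v^\top f\le\|v\|_{[k]}\|f\|_{(k)}$. □

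For one split $(T,V)$, write $G=G_T$, $H=G_V$ and $L(\beta)=\frac12\|y-\phi^\top\beta\|_V^2$. Define

$$\begin{aligned}
\beta&=(G+\Lambda)^{-1}b_T, & c&=b_T-G\beta=\Lambda\beta, & r&=b_V-H\beta=-\nabla L(\beta),\\
w&=(G+\Lambda)^{-1}r, & z&=r-Gw=\Lambda w, & \delta&=\beta-\beta^\circ .
\end{aligned}$$

Differentiating $(G+\Lambda)\beta=b_T$ gives

$$\frac{\partial L(\beta)}{\partial u_j}=c_j^\top w_j=\frac{c_j^\top z_j}{\lambda_j}=\lambda_j\beta_j^\top w_j. \tag{13}$$

The derivative $\partial_jF$ is the average of (13) over the splits. Let $q=\nu+\|\delta\|_{[k]}$, and let $Q(u)$ be the average of $q^2$ over the splits.

**Lemma 2.** *Let $\lambda$ be sparse.*

*(a) We have $Q\le CB$, $\|\nabla F\|_\infty\le CB$, $\|\nabla^2F\|\le CB$ and $|\partial_jF|\le CB\lambda_j$. For $|\mathcal I|\le k$, we have $\sum_{j\in\mathcal I}\lambda_j|\partial_jF|\le CQ$.*

*(b) We have*

$$\sum_{j\in S}\lambda_j\partial_jF+128\kappa\sum_{j=1}^J\partial_jF\ \ge\ Q/C-C\nu^2. \tag{14}$$

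*(c) If $\lambda'$ is also sparse and $F(u')\le F(u)$, then $Q(u')\le CQ(u)$.*

*(d) Suppose fewer than $k/2$ of the $\lambda_j$ are below $\lambda_0/2$. Then $\|\hat\beta_D(\lambda)-\beta^\circ\|_{[k]}^2\le CQ$. For $\gamma\le1/2$, a step from $u$ of size $\eta\le\gamma/(CB)$ is $\gamma$-admissible.*

*Proof.* We work with one split and then average. Since $c=\xi_T-G\delta$ and $r=\xi_V-H\delta$, Lemma 1 and (10) give

$$\|c\|_{(k)},\|r\|_{(k)}\le2q,\qquad\|w\|_{[k]},\|z\|_{(k)}\le Cq,\qquad\|r-c\|_{(k)}\le2(\nu+\rho q).$$

(a) Lemma 1 gives $\|\beta\|_{[k]}\le C\|b_T\|_{(k)}\le C\sqrt B$, so $q^2\le CB$. The gradient bounds follow from the three forms of (13).

For the Hessian, differentiate along a unit direction in $u$, and let $N$ multiply each block by the corresponding entry of that direction. Then

$$(G+\Lambda)\dot\beta=-Nc,\qquad(G+\Lambda)\ddot\beta=N^2c+2NG\dot\beta .$$

By Lemma 1, $\|\dot\beta\|_{[k]}$ and $\|\ddot\beta\|_{[k]}$ are at most $Cq$. The second derivative of $L$ is $\dot\beta^\top H\dot\beta-r^\top\ddot\beta$, whose absolute value is at most $Cq^2$.

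(b) For $j\notin S$ we have $\delta_j^\top c_j=\lambda_j\|\beta_j\|^2\ge0$. Therefore

$$\delta^\top G\delta=\delta^\top(\xi_T-c)\le\|\delta\|_{[k]}(\nu+\|c_S\|).$$

The vector $(G+\Lambda)\delta=\xi_T-\Lambda\beta^\circ$ agrees with $\xi_T$ outside $A$. So (12) yields

$$q\le C(\nu+\|c_S\|). \tag{15}$$

Put $m=\|r-c\|_{(k)}$ and $W=\|w\|_{[k]}$. Since $\|z-c\|_{(k)}\le m+2W$,

$$c_S^\top z_S\ge\tfrac12\|c_S\|^2-m^2-4W^2 .$$

Since $r^\top w\ge w^\top Gw$, inequality (12) also gives

$$c^\top w\ge w^\top Gw-mW\ge\frac{W^2}{32\kappa}-8\kappa m^2-4\rho^2q^2 .$$

The terms in $W^2$ cancel when we add $128\kappa$ times the second bound to the first:

$$c_S^\top z_S+128\kappa\,c^\top w\ge\tfrac12\|c_S\|^2-C(\nu^2+\rho^2q^2).$$

For small $\rho$, (13) and (15) now give (14).

(c) We have

$$L(\beta)-L(\beta^\circ)=\tfrac12\delta^\top H\delta-\xi_V^\top\delta. \tag{16}$$

This is at most $Cq^2$. It is at least $q^2/C-C\nu^2$, by (12) and $\delta^\top H\delta\ge\delta^\top G\delta-2\rho q^2$. Since $Q\ge\nu^2$, the claim follows.

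(d) Let $\pi=n_T/n\in[1/2,1]$. Then $\hat\beta_D(\lambda)=(G_D+\pi\Lambda)^{-1}b_D$, and $\pi\lambda$ is sparse. For the first claim, apply Lemma 1 to

$$(G_D+\pi\Lambda)(\hat\beta_D(\lambda)-\beta)=\xi_D-G_D\delta-\pi c .$$

By (a), the stated step changes each $u_j$ by at most $\gamma\le1/2$. Every point on its segment is therefore sparse. The Hessian there has norm at most $1/\eta$, so $F$ does not increase. □

Write $A_t=\{j:\lambda_j^t<\lambda_0/2\}$, $Q_t=Q(u^t)$ and $\Omega_t=\sum_j\max\{0,\log(\lambda_0/\lambda_j^t)\}$.

**Lemma 3.** *Suppose the first $t\ge1$ steps are $\gamma$-admissible, with $\gamma$ below a small constant depending only on $\kappa$. Suppose $\theta_t\le\lambda_0/\tau^2$ and $|A_i|<k/2$ for all $i<t$. Then*

$$\Omega_t\le Ck\big\{J+\log\lambda_0+\log\big(1+B/(k\tau^2)\big)\big\}, \tag{17}$$

$$\theta_tQ_t/C\le\sum_{i<t}\eta_iQ_i\le C(s\lambda_0+\Omega_t+\nu^2\theta_t), \tag{18}$$

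$$\lambda_0/2\le\sum_{i<t}\eta_i\lambda_j^i\,\partial_jF(u^i)\quad\text{for all }j\in A_t. \tag{19}$$

*Proof.* Step $i$ multiplies $\lambda_j$ by $e^{-x}$, where $x=\eta_i\partial_jF(u^i)$ and $|x|\le\gamma\le1/2$. Hence $\lambda^0,\dots,\lambda^t$ are all sparse. We use

$$1-x\le e^{-x}\le1-x+x^2\qquad(|x|\le1/2). \tag{20}$$

Summing the lower bound over the steps gives (19).

By Lemma 2(a), $1/\lambda_j^{i+1}-1/\lambda_j^i\le2|x|/\lambda_j^i\le CB\eta_i$. So $\lambda_0/\lambda_j^t\le1+C\lambda_0^2B/\tau^2$. Outside $A_{t-1}$ this ratio is at most $4$. Since $|A_{t-1}|\le\min(k,J)$ and $\min(k,J)\log k\le kJ$, we obtain (17).

Consider the potential $\Psi(u)=\sum_{j\in S}\lambda_j+128\kappa\sum_ju_j$. The left side of (14) is $\nabla\Psi^\top\nabla F$. By (20) and Lemma 2(a),

$$\Psi(u^{i+1})-\Psi(u^i)\le-\eta_i(Q_i/C-C\nu^2)+C\gamma\eta_iQ_i .$$

The last term is absorbed for small $\gamma$. Since $\Psi(u^0)-\Psi(u^t)\le s\lambda_0+128\kappa\Omega_t$, summing gives the second inequality in (18). The first follows from Lemma 2(c). □

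### 5.2 Proof of Theorem 1

Choose $\gamma_0$ small enough to serve as both $\rho$ and $\gamma$ above.

Let $v$ be a unit vector with at most $k$ nonzero blocks, so that $\|\phi^\top v\|_U^2\le2$. The approximation error contributes at most $\sqrt2\Delta$ to $v^\top\xi_U$. The noise contributes a sub-Gaussian variable with variance proxy $2\sigma^2/n_V$.

Take a $1/2$-net of the unit sphere on each set of $\min(k,J)$ blocks. Together these nets have at most $e^{2kh}$ points. By a union bound, with the stated probability the last part of (11) holds for

$$\nu^2=4\Delta^2+96\sigma^2kh/n_V\le100k\tau^2/C_0 .$$

The other parts of (11) follow from (5) for large $C_0$.

We show by induction that $|A_t|<k/2$ while $\theta_t\le\lambda_0/\tau^2$. The set $A_0$ is empty. Suppose the claim holds before $t$. Since $\log\lambda_0\le\lambda_0/\sqrt{C_0}$, inequalities (5), (17) and (18) give

$$\sum_{i<t}\eta_iQ_i\le Ck\lambda_0/\sqrt{C_0}. \tag{21}$$

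If $|A_t|\ge k/2$, sum (19) over $\lceil k/2\rceil$ elements of $A_t$. Lemma 2(a) and (21) then give $k\lambda_0/4\le Ck\lambda_0/\sqrt{C_0}$, which is false for large $C_0$. This completes the induction.

By Lemma 2(d), (18) and (21), the squared error of the refit is at most $Ck\lambda_0/(\sqrt{C_0}\,\theta_t)$. This proves (6) for large $C_0$. Since $B\le\|\beta^\circ\|^2+k\tau^2$, the claim about constant steps follows by applying Lemma 2(d) at each stage of the induction. □

### 5.3 Proof of Theorem 2 and the Corollaries

We use the following fact (Davidson & Szarek 2001). For $m'\le m$, the singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$.

**Lemma 4.** *In the Gaussian model, suppose $kh=o(n)$. With probability tending to one, Condition 1 holds with order $k$ and accuracy $O(\sqrt{kh/n})$. Its inequality also holds when $w$ is one given deterministic vector.*

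*Proof.* Apply the fact above with $x^2=10kh$ to the whitened design on the span of $\min(2k,J)$ blocks and the given vector. There are at most $e^{4kh}$ such spans, and $kh\ge d+\log(e+J)\to\infty$. □

Let $\mu_j=\|\beta_j^*\|^2$, and for $\zeta>0$ let $R_\zeta=\sum_j\mu_j\zeta/(\mu_j+\zeta)$.

**Lemma 5.** *In the Gaussian model, there is a constant $C$ depending only on $\kappa$ such that*

$$R^*\ge C^{-1}\min\Big\{\sigma^2,\ \sum_j\min(\mu_j,\sigma^2d/n)\Big\}.$$

*If $\Sigma=I$, then $R^*\ge R_{\sigma^2d/n}$.*

*Proof.* Fix $\lambda$. Work in an eigenbasis of $n_T\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$, with eigenvalues $1/\vartheta_i$. The whitened design has independent columns $Z_i\sim N(0,I_n)$. The fit estimates coordinate $i$ of $\psi=\Sigma^{1/2}\beta^*$ by $\vartheta_iZ_i^\top My$, where $M=(I+\sum_l\vartheta_lZ_lZ_l^\top)^{-1}$. Put

$$\hat a_i=\vartheta_iZ_i^\top MZ_i,\qquad\hat v_i=\vartheta_i^2\|MZ_i\|^2,\qquad\bar a_i=E\hat a_i .$$

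By sign symmetry of the columns, the estimate has mean $\bar a_i\psi_i$. Its variance is at least $\sigma^2E\hat v_i$, and $E\hat v_i\ge\bar a_i^2/n$ by the Cauchy–Schwarz inequality. So the risk is at least

$$\sum_i\big\{(1-\bar a_i)^2\psi_i^2+\sigma^2\bar a_i^2/n\big\}. \tag{22}$$

If $\Sigma=I$, use the standard basis. Then $\bar a_i$ is constant within blocks, and minimizing (22) proves the second claim.

For the first claim we may assume that the risk is at most $\sigma^2/128$, so that $E\hat v_i\le1/128$. Let $m$ be a median of $\operatorname{tr}M$, and put $t_i=m\vartheta_i$. Let $M_i$ be $M$ with column $i$ left out, and let $\chi_i=Z_i^\top M_iZ_i$. The Sherman–Morrison formula gives

$$\hat a_i=\frac{\vartheta_i\chi_i}{1+\vartheta_i\chi_i},\qquad\hat v_i=\vartheta_i(1-\hat a_i)(\operatorname{tr}M_i-\operatorname{tr}M).$$

Given $M_i$, the variable $\chi_i$ has mean $\operatorname{tr}M_i$ and second moment at most $3(\operatorname{tr}M_i)^2$. By the Paley–Zygmund inequality it exceeds half its mean with probability at least $1/12$. As $\operatorname{tr}M_i\ge\operatorname{tr}M$, we obtain $\bar a_i\ge t_i/\{48(1+t_i)\}$.

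Next, by Markov's inequality, the events $\operatorname{tr}M\le m$, $\chi_i\le8\operatorname{tr}M_i$ and $\hat v_i\le1/16$ hold together with probability at least $1/4$. When they do,

$$\hat a_i=\vartheta_i\chi_i(1-\hat a_i)\le8\hat v_i+8t_i(1-\hat a_i)\le\tfrac12+8t_i(1-\hat a_i).$$

Hence $1-\bar a_i\ge1/\{64(1+t_i)\}$.

With $\Lambda'=n_T\Lambda/m$, it follows that (22) is at least $64^{-2}$ times

$$\|\Sigma^{1/2}(\Sigma+\Lambda')^{-1}\Lambda'\beta^*\|^2+\frac{\sigma^2}n\|\Sigma^{1/2}(\Sigma+\Lambda')^{-1}\Sigma^{1/2}\|_F^2 .$$

The matrix $(I+\Lambda')^{-1}(\Sigma+\Lambda')=I+(I+\Lambda')^{-1}(\Sigma-I)$ has norm at most $2$. So the last display is at least

$$\frac1{4\kappa^2}\sum_j\frac{\lambda_j'^2\mu_j+\sigma^2d/n}{(1+\lambda_j')^2}\ge\frac1{8\kappa^2}\sum_j\min(\mu_j,\sigma^2d/n).\qquad\square$$

**Proof of Theorem 2.** Let $\beta^\circ$ keep the blocks of $\beta^*$ with $\mu_j>\tau_0^2$. Let $N=\sum_j\min(\mu_j/\tau_0^2,1)$ and $k=\lceil C_0(1+2N)\rceil$. With probability tending to one, $\Delta^2\le2\|\beta^*-\beta^\circ\|^2$, and then (5) holds.

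Since $R^*=o(\sigma^2)$, Lemma 5 shows that $k\tau_0^2$ is at most of the order of the right side of (7). In particular $kh=o(n)$, so Lemma 4 applies. Apply Theorem 1 conditionally on the covariates, and use $\|\beta^*-\beta^\circ\|^2\le N\tau_0^2$. □

**Proof of Corollary 1.** Apply Lemma 4 and Theorem 1 with $\beta^\circ=\beta^*$ and $\Delta=0$. □

**Proof of Corollary 2.** Let $\beta^\circ$ keep the first $\lceil n^{1/(2m_a+1)}/d\rceil$ blocks of each component $a\in S_0$. Then

$$sd\le2n\mathcal E_n,\qquad\|\beta^\circ\|^2\le P,\qquad\|g^*-\phi^\top\beta^\circ\|_{L_2}^2\le\mathcal E_n .$$

For fixed $M$, Markov's inequality gives $\Delta^2\le M\mathcal E_n$ with probability at least $1-(2K+1)/M$. Take $k=\lceil C_0(1+s+M\mathcal E_n/\tau_0^2)\rceil$. Then (5) holds on this event for large $n$, with $k\tau_0^2=O(\mathcal E_n)$ and $kd=O(n\mathcal E_n)$.

For Condition 1 we use Theorem 1.1 of Brugiapaglia et al. (2021). Consider $m$ independent copies of a vector in $\mathbb R^p$ with entries bounded by one and second moment matrix $\Sigma\preceq I$, and let $G$ be their Gram matrix. Suppose $\rho$ is below an absolute constant and $m\ge C\rho^{-2}s'\log(ep)\log^2(s'/\rho)$. Their theorem gives $|v^\top(G-\Sigma)v|\le C\rho$ for all unit $v$ with $\|v\|_1\le\sqrt{s'}$, with probability at least $1-2e^{-\rho^2m/s'}$.

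Take $s'=2kd$ and a small fixed $\rho$. The growth assumption makes Condition 1 hold with probability tending to one, and Theorem 1 gives the result. □

### 5.4 Proof of Theorem 3

Constants may now also depend on $\alpha$, $K$ and the bound on $n/n_V$. Let $\zeta=\sigma^2d/n_T$ and $\pi=n_T/n$. By Lemma 5, $R_\zeta\le2R_{\pi\zeta}\le2R^*$. Set

$$S=\{j:\mu_j>\alpha\zeta\},\quad\beta^\circ=\beta^*_S,\quad\beta^-=\beta^*-\beta^\circ,\quad k=\big\lceil20\alpha^{-2}(1+R_\zeta/\zeta)\big\rceil .$$

Then $s\le2R_\zeta/(\alpha\zeta)\le k/10$ and $\|\beta^-\|^2\le2R_\zeta$. Also $k\zeta=O(R^*+\zeta)$, so $kh=o(n)$.

Let $e_U$ be the mean of $\epsilon_ix_i$ over $U$. Given the errors, $e_U$ has independent $N(0,\|\epsilon\|_U^2/|U|)$ entries, and $e_T$ and $e_V$ are independent within each split. Let $\Pi$ project block $j$ onto the span of $\beta_j^*$ and $e_{T,j}$.

Choose $\rho\to0$ slowly enough, with $\rho\ge\max(\gamma,4J/\lambda_0)$. Lemma 4, chi-squared tail bounds and $\log(eJ)=o(d)$ show that the following hold with probability tending to one:

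- Condition 1 holds with accuracy $\rho$, and $\|(G_U-I)\beta^-\|_{(k)}\le\rho\sqrt{k\zeta}$ for all $U$.
- For all $j$ and $U$, we have $\big|\|e_{U,j}\|^2-\sigma^2d/|U|\big|\le\rho\zeta$ and $|e_{U,j}^\top\beta_j^*|\le\rho\sqrt{\zeta\mu_j}$.
- For all $j$ and all splits, $\|(\Pi e_V)_j\|\le\rho\sqrt\zeta$.

We work on this event. Since $\xi_U=e_U+G_U\beta^-$, (11) holds with $\nu=C\sqrt{k\zeta}$.

Put $a_j=1/(1+\lambda_j)$, and write $av$ for the vector with blocks $a_jv_j$. Let $Y=\beta^*+e_T$. For sparse $\lambda$, move the terms involving $G-I$ and $H-I$ to the right sides of the equations for $\beta$ and $w$. This gives

$$\beta=a(Y+f_1),\qquad w=a(r+f_2),\qquad r+f_2=\beta^*+e_V+f_3-\beta, \tag{23}$$

where each $\|f_i\|_{(k)}\le C\rho q$. By (13),

$$\partial L(\beta)/\partial u_j=a_j(1-a_j)\,(Y+f_1)_j^\top(r+f_2)_j. \tag{24}$$

*Step 1: few blocks are released.* By (23) and (24),

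$$\lambda_j\,\partial L(\beta)/\partial u_j\le\big|(Y+f_1)_j^\top(\beta^*+e_V+f_3)_j\big| .$$

For $j\notin S$ we have $|Y_j^\top(\beta^*+e_V)_j|\le\mu_j+C\rho\zeta$, and both vectors in this product have norm at most $C\sqrt\zeta$. Hence, for $\mathcal I\subseteq S^c$ with $|\mathcal I|\le k$,

$$\sum_{j\in\mathcal I}\lambda_j\partial_jF\le2R_\zeta+C\rho Q. \tag{25}$$

Suppose $\theta_t\le\lambda_0/\tau^2$ and $|A_i|<k/2$ for $i<t$. Lemma 3 and the assumption on $\lambda_0$ give

$$\Omega_t=o(k\lambda_0),\qquad\sum_{i<t}\eta_iQ_i\le Ck\lambda_0. \tag{26}$$

If $|A_t|\ge k/2$, there is a set $\mathcal I\subseteq A_t\setminus S$ with $2k/5\le|\mathcal I|\le k$. Then (19), (25) and (26) give

$$k\lambda_0/5\le2R_\zeta\lambda_0/\tau^2+o(k\lambda_0)\le k\lambda_0/10+o(k\lambda_0),$$

which is false for large $n$. By induction, $|A_t|<k/2$ throughout. Lemma 2(d) now shows that small constant steps are admissible.

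From here on, $t$ is the stopping time. By (18) and (26), $Q_t\le Ck\zeta$.

*Step 2: the validation loss reaches that of the oracle.* We use the standard mirror descent argument, viewing (4) as a descent in the variables $a_j$; see Amid & Warmuth (2020) for this viewpoint.

Let $a_j^*=\mu_j/(\mu_j+\zeta)$ on $S$ and $a_j^*=0$ elsewhere. Let $\bar\beta=a^*Y$, and let $\bar F$ be the average of $L(\bar\beta)$ over the splits. Both $\|(1-a^*)\beta^\circ\|$ and $\|\bar\beta-\beta^\circ\|_{[k]}$ are at most $C\sqrt{k\zeta}$. Define

$$\Phi(u)=\sum_j\big\{a_j^*\lambda_j+(2a_j^*-1)u_j+(1-a_j^*)/\lambda_j\big\},\qquad\text{so that}\quad\partial_j\Phi=\frac{a_j^*-a_j}{a_j(1-a_j)} .$$

By (23), (24) and the convexity of $L$,

$$\sum_j\partial_j\Phi\,\frac{\partial L(\beta)}{\partial u_j}=(\bar\beta+a^*f_1-\beta)^\top(r+f_2)\ge L(\beta)-L(\bar\beta)-C\rho q^2 .$$

By (20), the second-order change in $\Phi$ at step $i$ is at most

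$$\gamma\eta_i\sum_j\big\{a_j^*\lambda_j+(1-a_j^*)/\lambda_j\big\}|\partial_jF|\le C\gamma\eta_iQ_i .$$

Here the first part is bounded by Lemma 2(a). The second is bounded by the last form of (13) and $\|(1-a^*)\beta\|\,\|w\|\le Cq^2$. Summing over the steps, and using (26) and the monotonicity of $F$,

$$\theta_t\{F(u^t)-\bar F\}\le\Phi(u^0)-\Phi(u^t)+o(k\lambda_0).$$

Step $i$ increases any $\lambda_j$ by at most $C\eta_iQ_i$. So (26) gives $\log(\lambda_j^t/\lambda_0)\le Ck$. It follows that

$$\Phi(u^0)-\Phi(u^t)\le s\lambda_0+J/\lambda_0+\Omega_t+CJk=s\lambda_0+o(k\lambda_0).$$

Since $\theta_t\ge\lambda_0/(2\tau^2)$ and $s\tau^2\le2\alpha R_\zeta$,

$$F(u^t)-\bar F\le4\alpha R_\zeta+o(k\zeta). \tag{27}$$

*Step 3: the validation set is not overfit.* By (23), $(I-\Pi)\delta=(I-\Pi)af_1$. Sparsity of $\lambda^t$ gives $\|af_1\|_{[k]}\le2\|f_1\|_{(k)}$. Therefore

$$|e_V^\top\delta|\le\|\Pi e_V\|_{(k)}\|\delta\|_{[k]}+2\|e_V\|_{(k)}\|f_1\|_{(k)}=o(k\zeta).$$

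Substituting $\xi_V=e_V+H\beta^-$ in (16) now gives

$$2\{L(\beta)-L(\beta^\circ)\}=\|\beta-\beta^*\|^2-\|\beta^-\|^2+o(k\zeta). \tag{28}$$

The same argument proves (28) with $\bar\beta$ in place of $\beta$.

Define $\mathcal R_\zeta(\lambda)=\sum_j\{(1-a_j)^2\mu_j+a_j^2\zeta\}$. We have $\beta-\beta^*=ae_T-(1-a)\beta^*+af_1$. On our event,

$$\|ae_T-(1-a)\beta^*\|^2=\{1+O(\rho)\}\mathcal R_\zeta(\lambda),$$

as one sees block by block. Since $\|\beta-\beta^*\|^2=O(k\zeta)$, we get $\|\beta-\beta^*\|^2=\mathcal R_\zeta(\lambda^t)+o(k\zeta)$. The same calculation for $\bar\beta$, and for the refit using Lemma 2(d), gives

$$\|\bar\beta-\beta^*\|^2\le(1+\alpha)R_\zeta+o(k\zeta),\qquad\|\hat\beta_D(\lambda^t)-\beta^*\|^2=\mathcal R_{\pi\zeta}(\pi\lambda^t)+o(k\zeta).$$

With (27) and (28), these yield $\mathcal R_\zeta(\lambda^t)-R_\zeta\le9\alpha R_\zeta+o(k\zeta)$.

Finally, the identity

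$$\mathcal R_\zeta(\lambda)-R_\zeta=\sum_j\frac{(\lambda_j\mu_j-\zeta)^2}{(1+\lambda_j)^2(\mu_j+\zeta)}$$

shows that replacing $(\lambda,\zeta)$ by $(\pi\lambda,\pi\zeta)$ multiplies this difference by at most $1/\pi\le2$. Hence

$$\|\hat\beta_D(\lambda^t)-\beta^*\|^2\le R_{\pi\zeta}+18\alpha R_\zeta+o(k\zeta)\le(1+36\alpha)R^*+o(R^*+\zeta).$$

This implies (8). □

### 5.5 Proof of Theorem 4

We keep the notation $e_U$, $\pi$ and $a_j$, and take $\beta^\circ=\beta^*$. Let $\omega=\sigma\sqrt{J/n}$. Fix a small $\alpha\le1/16$. Constants in this proof do not depend on $\alpha$.

With probability tending to one, all three Gram matrices have eigenvalues in $[1/5,3]$. Then

$$(G_U+\Lambda)^{-1}(I+\Lambda)=I+(G_U+\Lambda)^{-1}(I-G_U)$$

and its inverse $I+(I+\Lambda)^{-1}(G_U-I)$ are bounded uniformly in $\lambda$. Thus

$$\|af\|/C\le\|(G_U+\Lambda)^{-1}f\|\le C\|af\| \tag{29}$$

for all $f$ and $\lambda$. The same bounds hold with $\pi\Lambda$ in the middle term.

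Condition on the errors. Then $e_T$ and $e_V$ are independent isotropic Gaussian vectors. With probability tending to one their entries have variances of order $\sigma^2/n$. Since $e_D=\pi e_T+(1-\pi)e_V$, both are linear combinations, with bounded coefficients, of $e_D$ and an independent copy $e'$ of $e_D$.

For independent $\chi_d^2$ variables $X,X'$ and $m=1,2$,

$$E\big[X'^m1\{X<\alpha X'\}\big]\le E\big[X'^me^{X'/4}\big]\,E\big[e^{-X/(4\alpha)}\big]\le Cd^2(4\alpha)^{d/2}\le C\sqrt\alpha .$$

Also, $e_{T,j}^\top e_{V,j}$ is symmetric, and its first absolute moment and standard deviation are both of order $\sigma^2\sqrt d/n$. By the inequalities of Chebyshev and Markov, with probability tending to one,

$$\|e_T\|+\|e_V\|\le C\sqrt d\,\omega,\qquad\|e_{D,S}\|\le\alpha\omega,$$

$$\sum_j\|e_j'\|^2\,1\{\|e_{D,j}\|^2<\alpha\|e'_j\|^2\}\le C\sqrt\alpha\,\omega^2, \tag{30}$$

$$\sum_j\max(0,e_{T,j}^\top e_{V,j})\ge\sqrt d\,\omega^2/C. \tag{31}$$

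Suppose a local minimizer has $\|\hat\beta_D(\lambda)-\beta^*\|\le\alpha\omega$. This error vector equals $(G_D+\pi\Lambda)^{-1}(e_D-\pi\Lambda\beta^*)$. Apply (29) and treat $S$ and its complement separately to get

$$\|ae_D\|+\|(1-a)\beta^*\|\le C\alpha\omega .$$

By (30), $\|ae'\|^2\le\alpha^{-1}\|ae_D\|^2+C\sqrt\alpha\,\omega^2$. Hence $\|ae_T\|+\|ae_V\|\le C\alpha^{1/4}\omega$.

Now $\delta=(G+\Lambda)^{-1}(e_T-\Lambda\beta^*)$ and $w=(G+\Lambda)^{-1}(e_V-H\delta)$. By (29), both have norm at most $C\alpha^{1/4}\omega$. Since $c=e_T-G\delta$ and $z=e_V-H\delta-Gw$,

$$\sum_j|c_j^\top z_j-e_{T,j}^\top e_{V,j}|\le C\alpha^{1/4}\sqrt d\,\omega^2 .$$

If $\lambda_j>1$, it is feasible to decrease $\lambda_j$. Local minimality and (13) then give $c_j^\top z_j\le0$. The remaining blocks have $a_j\ge1/2$, so they contribute at most $2\|e_T\|\|ae_V\|$ to the sum in (31). That sum is therefore at most $C\alpha^{1/4}\sqrt d\,\omega^2$, which contradicts (31) for small $\alpha$. Take $c_1=\alpha^2$. □
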